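# The cost of nonnegative momentum in multiplier-free forward–backward splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inertial penalty methods for linearly constrained convex problems, including the accelerated alternating forward–backward scheme that Molinari, Peypouquet and Roldan proposed as a heuristic. We construct a smooth, strongly convex problem in a Hilbert space, with surjective constraint operator, on which no bounded choice of step sizes, relaxation parameters and nonnegative momentum converges linearly. This covers every restart rule that keeps the parameters bounded. For bounded schedules with momentum in $[0,1]$, we determine the worst-case cost on smooth problems with surjective constraint operator, up to a triple logarithm. It is $\sqrt\kappa\,\log^2(1/\varepsilon)$ for condition number $\kappa\ge6$ and accuracy $\varepsilon\le1/\kappa$, and $\varepsilon^{-1/2}\log(1/\varepsilon)$ without strong convexity. The sign of the momentum is essential: on the same strongly convex problems, a periodic schedule with momentum $\pm1$ makes every eighth iterate converge linearly.

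**Keywords** Convex optimization · Forward–backward splitting · Penalization · Restart · Lower complexity bounds

## 1 Introduction

A first-order method that does not project onto an affine constraint can handle it by a Lagrange multiplier or by a penalty. Multipliers lead to primal-dual algorithms, such as Condat's [7], which work with constant parameters. Penalties lead to diagonal algorithms [2,3], which need no dual variable but usually require vanishing step sizes. Molinari, Peypouquet and Roldan [15] proposed a method of the second kind, which alternates a gradient step on a smooth block with a proximal step on a nonsmooth block. They observed that Nesterov's extrapolation speeds it up. They left open both the analysis of this variant and its combination with a restarting technique [22].

For general convex problems, extrapolation is known to close the gap between the two approaches. Accelerated penalty methods have the rate $O(1/n)$ [24], which is optimal [17]; see also [5]. The primal-dual hybrid gradient method can even be rewritten as such a method [14].

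The situation is less clear when the problem is smooth and its constraint is well conditioned. Primal-dual methods then converge at the rate $O(1/n^2)$ [8,26]. If the objective has condition number $\kappa$, they need only $O(\sqrt\kappa\log(1/\varepsilon))$ iterations [20]. The multiplier-free methods of [4,10,12], developed for consensus constraints, pay an additional logarithm in the number of products with the constraint operator. In particular, Li, Fang, Yin and Lin [12] obtain the orders $\sqrt\kappa\log^2(1/\varepsilon)$ and $\varepsilon^{-1/2}\log(1/\varepsilon)$.

One might expect a better schedule to remove this logarithm. Restarts restore linear convergence in unconstrained problems [22], and irregular step sizes can improve rates by themselves [1]. The impossibility theorems of [19,23] do not settle the matter, since they concern stationary methods. Nor is memory the obstacle: an inertial method stores two vectors, as does a primal-dual one.

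We prove that, for bounded parameters and momentum in $[0,1]$, the logarithm cannot be removed, up to a factor $\log\log\log(1/\varepsilon)$. Larger bounded nonnegative momentum does not give linear convergence either. The hard problem does not depend on the schedule, so the parameters may be adaptive, random, or chosen with complete knowledge of the data. On the other hand, the same iteration reaches a linear rate when the momentum may take the values $\pm1$. The lower bounds use problems with no nonsmooth block, and so apply to every larger class. The upper bounds are proved for these smooth problems only.

Our construction starts from Nesterov's chain [16], with thresholds in the spirit of [6,25] and one-sided Huber links as in [11]. We add a gate that hides each link unless the gradient is evaluated at an almost feasible point. The main step shows that nonnegative momentum cannot bring the method back to such points many times in quick succession, unless its step sizes collapse.

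Section 2 describes the algorithms and states the results. The lower bounds are proved in Sect. 3. Section 4 presents the two schedules that give the upper bounds.

## 2 Algorithms, hypotheses and main results

Let $X,Y,Z$ be real Hilbert spaces, and consider

$$\min\{f(x)+g(y):Ax+By=c\},\tag{$\mathcal P$}$$

where $f$ is convex and smooth, $g$ is proper, lower-semicontinuous and convex, and $A,B$ are bounded and linear. Given momentum coefficients $(\beta_n)$, we write

$$\tilde x_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{-1}=x_0,$$

and use the same notation for other sequences. With arbitrary parameters, the forward step of the scheme in [15, Remark 12] is

$$x_{n+1}=\tilde x_n-\lambda_n\nabla f(\tilde x_n)-\gamma_nA^*(A\tilde x_n+B\tilde y_n-c).\tag{1}$$

It is followed by a proximal step in $y$.

We also allow the forward step to run inner loops on the constraint, as in [4,10,12]. Set $Q=A^*A$ and $r_n=A\tilde x_n+B\tilde y_n-c$. For real polynomials $p_n,q_n,s_n$, let

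$$\begin{aligned}u_n&=\tilde x_n-s_n(Q)A^*r_n,\\ x_{n+1}&=\tilde x_n-q_n(Q)\nabla f(u_n)-p_n(Q)A^*r_n.\end{aligned}\tag{2}$$

We call $(\beta_n,p_n,q_n,s_n)_{n\ge0}$ a *schedule*, and set $\lambda_n=q_n(0)$. Iteration (1) is the case $s_n=0$, $q_n=\lambda_n$, $p_n=\gamma_n$. A restart sets $\beta_n=0$ and possibly resets the other parameters, so it simply produces another schedule.

**Hypothesis (H):**

- $(\mathbf H_1)$ The gradient $\nabla f$ is $1$-Lipschitz, and $f$ is $(1/\kappa)$-strongly convex. The value $\kappa=\infty$ means that $f$ is convex.
- $(\mathbf H_2)$ We have $Y=\{0\}$ and $\chi^{-1}I\preceq AA^*\preceq I$, where $\chi\ge2$.
- $(\mathbf H_3)$ There is a solution $x^*$ with $\|x_0-x^*\|\le1$ and $\|\nabla f(x^*)\|\le1$.
- $(\mathbf H_4)$ There is $M\ge1$ that bounds $|\beta_n|$, $|q_n(\sigma)|$, $|\sigma p_n(\sigma)|$ and $|\sigma s_n(\sigma)|$ for all $n$ and all $\sigma\in[0,1]$.

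Let $\mathcal F(\kappa,\chi)$ be the class of problems, with their starting points, that satisfy $(\mathbf H_1)$–$(\mathbf H_3)$. For iteration (1), hypothesis $(\mathbf H_4)$ only asks that $\beta_n,\lambda_n,\gamma_n$ be bounded. Long and negative steps are allowed.

If $m_n$ is the largest degree of $p_n,q_n,s_n$, with constants having degree zero, then iteration $n$ uses one gradient and $O(1+m_n)$ products with $A$ and $A^*$. We define its cost, and the cost of $x_n$, by

$$\nu_n=1+\frac{m_n}{\sqrt\chi},\qquad N_n=\sum_{j<n}\nu_j.$$

Thus one gradient counts as much as the roughly $\sqrt\chi$ products with which a Chebyshev iteration halves the infeasibility. For iteration (1), $N_n=n$. The optimal primal-dual method of [20] has cost $O(\sqrt\kappa\log(1/\varepsilon))$ in these units.

Write $\Lambda(s)=\log\log(3+\log s)$. The main result is the following.

**Theorem 1** *For every $\kappa\in[6,\infty)$ and $\chi\ge2$, there is a problem in $\mathcal F(\kappa,\chi)$ with the following property. Let $(x_n)$ be generated by (2) with any schedule satisfying $(\mathbf H_4)$, and suppose that $\|x_n-x^*\|\le\varepsilon$, where $\varepsilon\in(0,1/2]$.*

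*(i) If all momentum coefficients lie in $[0,1]$, then*
$$N_n\ge\frac{\sqrt\kappa\,\log(1/\varepsilon)\,\log(\kappa/\varepsilon)}{C\,\Lambda(\kappa/\varepsilon)}.$$

*(ii) If they all lie in $[0,M]$, then*
$$N_n\ge\frac1C\sqrt\kappa\,\log(1/\varepsilon)\sqrt{\log(\kappa/\varepsilon)}.$$

*The constant $C$ depends only on $M$. In particular, in both cases no subsequence of $(x_n)$ converges to $x^*$ linearly with respect to $N_n$.*

Without strong convexity we measure the error, as in [15], by

$$d_{z^*}(x)=f(x)-f(x^*)+\langle z^*,Ax-c\rangle,\qquad\text{where }A^*z^*=-\nabla f(x^*).$$

**Corollary 2** *For every $\varepsilon\in(0,1/48]$ and $\chi\ge2$, there is a problem in $\mathcal F(\infty,\chi)$ on which every schedule satisfying $(\mathbf H_4)$, with momentum in $[0,1]$, needs*
$$N_n\ge\frac{\log(1/\varepsilon)}{C\sqrt\varepsilon\,\Lambda(1/\varepsilon)}$$
*to reach $d_{z^*}(x_n)\le\varepsilon$. The constant $C$ depends only on $M$.*

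The next statement is essentially the result of [12], written for general constraints. It shows that Corollary 2, and Theorem 1(i) for $\varepsilon\le1/\kappa$, are sharp up to the factor $\Lambda$.

**Proposition 3** *Let $\varepsilon\in(0,1/2]$. There is a schedule with $M=2$ and momentum in $[0,1]$ which, on every problem in $\mathcal F(\kappa,\chi)$, reaches*

- *$\|x_n-x^*\|\le\varepsilon$ with $N_n=O(\sqrt\kappa\log^2(\kappa/\varepsilon))$, if $\kappa<\infty$;*
- *$d_{z^*}(x_n)\le\varepsilon$ with $N_n=O(\varepsilon^{-1/2}\log(1/\varepsilon))$, if $\kappa=\infty$.*

Finally, the sign condition in Theorem 1 cannot be dropped.

**Theorem 4** *There is a schedule for (1) of period $8$, with $\beta_n\in\{-1,1\}$ and $\lambda_n,\gamma_n\in[0,1]$, such that on every problem in $\mathcal F(\kappa,\chi)$ with $\kappa<\infty$,*
$$\|x_{8j-1}-x^*\|^2\le7\chi^2\Big(1-\frac1{\max\{\kappa,2\chi^2\}}\Big)^j\qquad\text{for all }j\ge0.$$

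## 3 Analysis of the lower bounds

In this section, $(\mathbf H_4)$ holds and $\beta_n\ge0$ for all $n$. The letter $C$ denotes constants, at least $2$, that depend only on $M$ and may change from line to line.

### 3.1 The hard problem

Set $\mu=1/\kappa\le1/6$, and define $\theta=e^{-\tau}\in(0,1)$ by $(1-\theta)^2=24\mu\theta$. Then $\theta\ge3-2\sqrt2>1/6$. Moreover, $\tau\le2\sinh(\tau/2)=\sqrt{24\mu}\le5/\sqrt\kappa$. Put

$$t_i^*=\sqrt{1-\theta^2}\,\theta^i,\qquad\rho_i=\frac{1-\theta}{2\theta}\,t_i^*,\qquad\omega_i=\sqrt{1-\theta}\,\theta^{(i-1)/2},\qquad\ell_i=\frac{\log\kappa+i\tau}2.$$

Direct computation gives $\sum_{i\ge0}(t_i^*)^2=\sum_{i\ge1}\omega_i^2=1$, and

$$t^*_{i-1}-t^*_i=2\rho_i,\qquad12\mu t_i^*=\rho_i-\rho_{i+1},\qquad\frac{\rho_i}{\omega_{i+1}}\le9e^{-\ell_i}.\tag{3}$$

Let $\Omega=[1,2]\times[\frac14,\frac12]$, with variables $(\sigma,h)$ and normalized Lebesgue measure. Let $Z$ be the space of square-summable sequences $v=(v_i)_{i\ge1}$ in $L^2(\Omega)$. The points of $X=Z\times\ell^2$ are written $x=(v,t)$, with $t=(t_i)_{i\ge0}$. We take $x_0=0$, $c=0$ and

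$$Ax=\big(\sqrt{\sigma/\chi}\;v_i\big)_{i\ge1}.$$

If desired, one can make $\|A\|=1$ by appending a decoupled coordinate on which $A$ is the identity.

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(s)=\min\{\max\{s,0\},1\}$, and set

$$\psi_i(x)=t_{i-1}-t_i-\sqrt{\rho_i^2+\|v_i\|^2},$$

$$f(x)=\sum_{i\ge1}\int_\Omega\Big(\frac h2v_i^2-\omega_iv_i\Big)+\frac\mu2\|t\|^2-\frac{\rho_0}{12}t_0+\frac1{12}\sum_{i\ge1}\rho_i^2\,\varphi\Big(\frac{\psi_i(x)}{\rho_i}\Big).$$

We call the terms of the last sum *links*. The gradient of link $i$ vanishes wherever $\psi_i\le0$.

**Lemma 5** *This problem belongs to $\mathcal F(\kappa,\chi)$, and its solution is $x^*=(0,t^*)$.*

*Proof* The function $v_i\mapsto\sqrt{\rho_i^2+\|v_i\|^2}$ is convex and $1$-Lipschitz, and its Hessian is at most $I/\rho_i$. Hence each link has a Lipschitz gradient. Along a line with direction $(v',t')$, the second derivative of $\rho_i^2\varphi(\psi_i/\rho_i)$ lies almost everywhere between

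$$-\|v_i'\|^2\qquad\text{and}\qquad3\big(|t_{i-1}'|^2+|t_i'|^2+\|v_i'\|^2\big).$$

Summing, we find that the curvature of $f$ lies between $\min\{\frac14-\frac1{12},\mu\}=\mu$ and $\frac12+\frac6{12}=1$. This proves $(\mathbf H_1)$. Hypothesis $(\mathbf H_2)$ is clear.

By (3), $\psi_i(x^*)=\rho_i$, and the derivative of $f$ with respect to $t_i$ at $x^*$ is $\mu t_i^*-(\rho_i-\rho_{i+1})/12=0$. The gradient with respect to $v_i$ is the constant function $-\omega_i$. Thus $\nabla f(x^*)$ is a unit vector orthogonal to $\ker A$. Since $Ax^*=0$ and $\|x^*\|=1$, the result follows. □

Fix a schedule. Let $k_i$ be the first $n$ with $\psi_i(u_n)>0$, and set $k_i=\infty$ if there is none. We say that link $i$ *opens* at time $k_i$. Introduce the polynomials

$$\hat q_n=q_n\Big(\frac\sigma\chi\Big),\qquad\pi_n=1-\frac\sigma\chi\,s_n\Big(\frac\sigma\chi\Big),\qquad F_n=1-\frac\sigma\chi\,p_n\Big(\frac\sigma\chi\Big)-h\hat q_n\pi_n,$$

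and define polynomials $S_n(\sigma,h)$ by

$$S_{-1}=S_0=0,\qquad S_{n+1}=F_n\tilde S_n+\hat q_n.\tag{4}$$

At $\sigma=0$ we have $\pi_n=1$, $\hat q_n=\lambda_n$ and $F_n=1-\lambda_nh$.

Opening a link requires both an almost feasible point and steps that are not too small.

**Lemma 6** *Let $i\ge1$.*

*(i) If $n\le k_i$, then $t_j(x_n)=0$ for all $j\ge i$, and $v_i(x_n)=\omega_iS_n$.*

*(ii) Suppose that $k=k_{i+1}<\infty$. Then $T=k_{i+1}-k_i\ge1$, and there is $C_0\ge2$, depending only on $M$, such that*
$$\|\pi_k\tilde S_k\|_{L^2(\Omega)}\le C_0^Te^{-\ell_i},\qquad\max_{k_i\le n<k}|\lambda_n|\ge C_0^{-T}.$$

*(iii) If, in addition, all momentum coefficients lie in $[0,1]$, then*
$$\sum_{k_i\le n<k}\lambda_n^2\ge\frac1{4T^3}.$$

*Proof* The points $u_n$ and $\tilde x_n$ have the same $t$-component, and $q_n(Q)$ acts on that component as multiplication by $\lambda_n$.

Suppose that $t_j(x_n)=t_j(x_{n-1})=0$ for all $j\ge i$. Then $\psi_j(u_n)<0$ for $j>i$. If $n<k_i$, we also have $\psi_i(u_n)\le0$. These coordinates therefore remain zero, and $v_i$ follows the linear recursion (4) scaled by $\omega_i$. Induction proves (i), and shows that $k_{i+1}>k_i$ whenever $k_{i+1}$ is finite.

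Write $\xi_n=t_i(x_n)$. We have $\xi_{k_i-1}=\xi_{k_i}=0$ and, for $k_i\le n<k$,

$$\xi_{n+1}=\tilde\xi_n+\lambda_n(\zeta_n-\mu\tilde\xi_n),\qquad0\le\zeta_n\le\rho_i/12,\tag{5}$$

where $\zeta_n$ comes from link $i$. The coefficients of (5) are bounded, so $|\tilde\xi_k|\le C^T\rho_i\max_{k_i\le n<k}|\lambda_n|$. On the other hand, by (i), the inequality $\psi_{i+1}(u_k)>0$ reads

$$\tilde\xi_k>\big(\rho_{i+1}^2+\omega_{i+1}^2\|\pi_k\tilde S_k\|^2\big)^{1/2}.$$

Part (ii) follows from (3), $|\lambda_n|\le M$ and $\rho_{i+1}>\rho_i/6$.

For (iii), solve (5):

$$\tilde\xi_n=\sum_{k_i\le j<n}\big(1+\beta_{j+1}+\beta_{j+1}\beta_{j+2}+\dots+\beta_{j+1}\cdots\beta_n\big)\lambda_j(\zeta_j-\mu\tilde\xi_j).\tag{6}$$

For $n\le k$, the first bracket is at most $2T$. Suppose that $2T\sum_{k_i\le j<k}|\lambda_j|\le1$. Then $\Xi=\max_{k_i\le n\le k}|\tilde\xi_n|$ satisfies $\Xi\le\rho_i/12+\Xi/6$. Hence $\Xi\le\rho_i/10<\rho_{i+1}$, which is impossible. So $\sum|\lambda_j|>1/(2T)$, and the Cauchy–Schwarz inequality concludes. □

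### 3.2 From the constraint to the step sizes

We now transfer information from $\Omega$, where the constraint acts, to the point $(\sigma,h)=(0,0)$. The tool is an elementary form of the two-constants theorem.

**Lemma 7** *There are absolute constants $K\ge2$ and $\alpha>0$ with the following property. Let $\mathbb D=\{(\sigma,h)\in\mathbf C^2:|\sigma|,|h|\le8K\}$. If a polynomial $\Phi$ satisfies $|\Phi|\le1$ on $\mathbb D$ and $\|\Phi\|_{L^2(\Omega)}\le\eta$, with $\eta\in(0,1]$, then*
$$|\Phi(0,0)|+|\partial_h\Phi(0,0)|\le4K\eta^\alpha.$$

*Proof* Expansion in the Legendre basis of $\Omega$ gives $K\ge2$ such that

$$|\Pi(0,0)|+|\partial_h\Pi(0,0)|\le K^D\|\Pi\|_{L^2(\Omega)}$$

for every polynomial $\Pi$ of total degree at most $D$, where $D\ge1$. Let $D\ge1$ be the least integer with $(2K)^{-D}\le\eta$, and let $\Pi$ be the Taylor polynomial of $\Phi$ of degree $D$. By Cauchy's estimates,

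$$|\Phi-\Pi|\le\sum_{j>D}(j+1)(4K)^{-j}\le(2K)^{-D}\le\eta\qquad\text{on }\Omega.$$

The quantity to be estimated is thus at most $2K^D\eta\le4K\,2^{-D}\le4K\eta^\alpha$, with $\alpha=\log2/\log(2K)$. □

By the Bernstein–Walsh inequality [18], a polynomial of degree $m$ that is bounded by $M$ on $[0,1]$ is bounded at any $\zeta\in\mathbf C$ by

$$M\big(\sqrt{|\zeta|}+\sqrt{1+|\zeta|}\big)^{2m}\le Me^{2m\sqrt{|\zeta|}}.$$

Consequently, $(\mathbf H_4)$ gives

$$|\hat q_n|,\ |\pi_n|,\ |F_n|\le C^{\nu_n}\qquad\text{on }\mathbb D.\tag{7}$$

Now fix $i\ge1$ and $J\ge8$ with $k_{i+J}<\infty$, and write

$$n_j=k_{i+j},\qquad T_j=n_{j+1}-n_j,\qquad W=\sum_{n_0\le n<n_J}\nu_n.$$

Thus $W$ is the cost of opening $J$ consecutive links, and $\sum_{j<J}T_j\le W$.

**Proposition 8** *There are real numbers $w_n$ and $e_n$ such that*

$$w_n+\beta_n(w_n-w_{n-1})\le e_n\qquad(n_3\le n\le n_J),\tag{8}$$

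$$w_{n+1}=e_n+\tfrac12\lambda_n^2\qquad(n_3\le n<n_J),\tag{9}$$

$$|e_{n_j}|\le\eta:=C^We^{-\alpha\ell_i}\qquad(3\le j\le J).\tag{10}$$

*Proof* We first eliminate the history before time $k=n_1$. For $n\ge k+1$, consider the recursion

$$U_{n+1}=F_n\tilde U_n+\hat q_n,\qquad\tilde U_{n+1}=U_{n+1}+\beta_{n+1}(U_{n+1}-U_n),\tag{11}$$

in which the pair $(U_{k+1},\tilde U_{k+1})$ is prescribed freely. Let $P$ be the solution with initial pair $(\hat q_k,0)$. Let $G$ and $H$ solve the homogeneous recursion, without $\hat q_n$, with initial pairs $(0,1)$ and $(F_k,0)$, respectively. By (7), all these polynomials are bounded by $C^W$ on $\mathbb D$ up to time $n_J$. By linearity,

$$\tilde S_n=\tilde P_n+\tilde G_n\tilde S_{k+1}+\tilde H_n\tilde S_k.$$

For $3\le j\le J$, it follows that

$$\Phi_j:=\tilde P_{n_j}\tilde G_{n_2}-\tilde P_{n_2}\tilde G_{n_j}=\tilde G_{n_2}\big(\tilde S_{n_j}-\tilde H_{n_j}\tilde S_k\big)-\tilde G_{n_j}\big(\tilde S_{n_2}-\tilde H_{n_2}\tilde S_k\big).$$

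Multiply by $\pi_k\pi_{n_2}\pi_{n_j}$. The first expression shows that the product is bounded by $C^W$ on $\mathbb D$. The second expression and Lemma 6(ii) show that its $L^2(\Omega)$ norm is at most $C^We^{-\ell_i}$. Since $\pi_n=1$ at $\sigma=0$, Lemma 7 yields

$$|\Phi_j(0,0)|+|\partial_h\Phi_j(0,0)|\le C^We^{-\alpha\ell_i}.\tag{12}$$

From now on, $\sigma=0$. At $h=0$ we have $F_n=1$. Since the momentum is nonnegative, $(G_n(0,0))$ is nondecreasing and $\tilde G_n(0,0)\ge1$. The functions

$$U_n=P_n-\frac{\tilde P_{n_2}}{\tilde G_{n_2}}\,G_n$$

are therefore analytic near $h=0$. Together with the corresponding $\tilde U_n$, they solve (11), and $\tilde U_{n_j}=\Phi_j/\tilde G_{n_2}$.

Write $U_n=a_n+b_nh+O(h^2)$. By (12) and Cauchy's estimate for $\partial_h\tilde G_{n_2}$,

$$|\tilde a_{n_j}|+|\tilde b_{n_j}|\le C^We^{-\alpha\ell_i}.\tag{13}$$

Comparing coefficients in $U_{n+1}=(1-\lambda_nh)\tilde U_n+\lambda_n$ gives

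$$a_{n+1}=\tilde a_n+\lambda_n,\qquad b_{n+1}=\tilde b_n-\lambda_n\tilde a_n.$$

Set $w_n=b_n+\frac12a_n^2$ and $e_n=\tilde b_n+\frac12\tilde a_n^2$. Then (9) is an identity, and (10) follows from (13). Finally, for $n\ge n_3\ge k+2$,

$$w_n+\beta_n(w_n-w_{n-1})=e_n-\tfrac12\beta_n(1+\beta_n)(a_n-a_{n-1})^2,$$

which proves (8). □

Relations (8) and (9) describe an inertial motion driven by a nonnegative force, whatever the signs of the step sizes. Such a motion can satisfy (10) repeatedly only by slowing down.

**Proposition 9** *There is $C_1\ge1$, depending only on $M$, such that $W\le\ell_i/C_1$ implies $J\le C_1\sqrt W$. If all momentum coefficients lie in $[0,1]$, the same condition implies $J\le C_1\log\log(W+3)$.*

*Proof* For $C_1$ large, the condition $1\le W\le\ell_i/C_1$ ensures that

$$\eta\le\frac1{32W^3}\qquad\text{and}\qquad8M\eta\le C_0^{-2W}.\tag{14}$$

Put $\delta_n=w_{n-1}-w_n$. By (8) and (9),

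$$\delta_{n+1}\le\beta_n\delta_n-\tfrac12\lambda_n^2\qquad(n_3\le n<n_J).\tag{15}$$

In particular, once $\delta_n$ is nonpositive, it remains so.

Let $l=n_{J-1}$, and suppose that $\delta_{l+1}\le0$. Then (8)–(10) and (15) give

$$\eta\ge w_{n_J}\ge w_{l+1}+\frac12\sum_{l<n<n_J}\lambda_n^2\ge-\eta+\frac12\sum_{l\le n<n_J}\lambda_n^2.$$

This contradicts Lemma 6(ii) and (14). Hence

$$\delta_n>0\quad\text{and}\quad w_n\ge w_{l+1}\ge-\eta\qquad(n_3\le n\le l+1).\tag{16}$$

From (8)–(10) we also have

$$w_{n_3+1}\le\eta+\tfrac12M^2,\qquad w_{n_j}\le\eta+\beta_{n_j}\delta_{n_j}\quad(3\le j\le J).\tag{17}$$

*Momentum in $[0,M]$.* For $5\le j\le J-1$, (16) and (17) give $w_{n_j}-\eta\le M(w_{n_{j-1}}-w_{n_j})$. With $\varrho=M/(1+M)$, we deduce that

$$w_{n_j}\le\eta+\tfrac12M^2\varrho^{j-4}\qquad(4\le j\le J-1).$$

For $5\le j\le J-2$ and $n_j\le n<n_{j+1}$, it follows that

$$\lambda_n^2\le2M\delta_n\le2M(w_{n_{j-1}}+\eta)\le4M\eta+M^3\varrho^{j-5}.$$

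Lemma 6(ii) and (14) now imply $C_0^{-2T_j}\le2M^3\varrho^{j-5}$. Since also $T_j\ge1$, we get $T_j\ge j/C$. Summing over $j$ gives $J\le C\sqrt W$.

*Momentum in $[0,1]$.* In this case, $(\delta_n)$ is nonincreasing on the range in (16). Put $D_j=\delta_{n_j}$, and let $3\le j\le J-2$. Summing (15), and using Lemma 6(iii) and (14), we obtain

$$D_j\ge\frac12\sum_{n_j\le n<n_{j+1}}\lambda_n^2\ge\frac1{8T_j^3}\ge4\eta.\tag{18}$$

By (16) and (17),

$$T_jD_{j+1}\le w_{n_j}-w_{n_{j+1}}\le D_j+2\eta\le\tfrac32D_j.$$

Since $1/T_j\le2D_j^{1/3}$ by (18), this yields

$$27D_{j+1}\le(27D_j)^{4/3}.\tag{19}$$

Moreover, $\sum_{j=5}^{J-1}D_j\le w_{n_3+1}+\eta\le M^2$. Hence $D_j\le M^2/(j-4)$ for $5\le j\le J-1$.

Let $j_0=4+\lceil54M^2\rceil$. If $J-2<j_0$, there is nothing to prove. Otherwise $27D_{j_0}\le1/2$, and (18) and (19) give

$$W^{-3}\le27D_{J-2}\le2^{-(4/3)^{J-2-j_0}}.$$

Therefore $J\le C\log\log(W+3)$. Enlarging $C_1$ completes the proof. □

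**Proof of Theorem 1** Set $\ell=\log(\kappa/\varepsilon)$. Let $\Psi(s)=\log\log(s+3)$ in case (i), and $\Psi(s)=\sqrt s$ in case (ii). Since $\|x_0-x^*\|=1$, we have $N_n\ge1$. By adjusting $C$, we may therefore assume that $\ell$ exceeds any given constant depending on $M$.

Let $m$ be the largest integer with $\theta^m>\varepsilon$. As $\sqrt\kappa\log(1/\varepsilon)\ge\ell/3$ is large,

$$m\ge\frac{\log(1/\varepsilon)}{2\tau}\ge\frac{\sqrt\kappa}{10}\log(1/\varepsilon)\ge\frac\ell{30}.$$

If $n\le k_m$, Lemma 6(i) gives $\|x_n-x^*\|^2\ge\sum_{j\ge m}(t_j^*)^2=\theta^{2m}>\varepsilon^2$. Hence $k_m<n$.

For $i\ge m/2$ we have $\ell_i\ge\ell/8$. Take $J=8+\lceil C_1\Psi(\ell)\rceil$. By Proposition 9, whenever $m/2\le i\le m-J$, the iterations between $k_i$ and $k_{i+J}$ cost more than $\ell/(8C_1)$. Since $m/J$ is large, there are at least $m/(4J)$ disjoint stretches of this kind. Thus

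$$N_n\ge\frac{m\ell}{32C_1J}\ge\frac{\sqrt\kappa\,\log(1/\varepsilon)\,\ell}{C\,\Psi(\ell)},$$

which proves both statements. □

**Proof of Corollary 2** Use the problem above with $\kappa=1/(8\varepsilon)\ge6$. By strong convexity, $d_{z^*}(x)\ge4\varepsilon\|x-x^*\|^2$. So $d_{z^*}(x_n)\le\varepsilon$ implies $\|x_n-x^*\|\le1/2$, and it remains to apply Theorem 1(i) with accuracy $1/2$. □

**Remark 10** The accuracy of $x_n$ was used only to show that link $m$ has opened. Both lower bounds therefore hold for every linear combination of $x_0,\dots,x_n$, including the best and averaged iterates considered in [15].

## 4 Illustration: two schedules

In this section, we translate the origin so that $x^*=0$ and $c=0$. The operator $Q$ vanishes on $\ker A$, and its spectrum on $(\ker A)^\perp$ lies in $[1/\chi,1]$.

### 4.1 Nonnegative momentum with inner loops

We combine Nesterov's method with an approximate projection, as in [10,12], using Chebyshev polynomials as in [21].

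**Proof of Proposition 3** Given $\delta\in(0,1)$, a rescaled Chebyshev polynomial $R$ of degree $\lceil\frac12\sqrt\chi\log(2/\delta)\rceil$ satisfies

$$R(0)=1,\qquad|R|\le1\ \text{ on }[0,1],\qquad|R|\le\delta\ \text{ on }[1/\chi,1].$$

The iteration

$$x_{n+1}=R(Q)\big(\tilde x_n-\nabla f(\tilde x_n)\big)$$

has the form (2) with $M=2$, and costs $O(\log(2/\delta))$. One preliminary iteration with $q=0$ replaces $x_0$ by $R(Q)x_0$. We rename this point $x_0$ and take $\beta_0=0$.

Decompose $x_n=\bar x_n+x_n^\perp$, with $\bar x_n\in\ker A$. Since $I-\nabla f$ is nonexpansive,

$$\|x_0^\perp\|\le\delta,\qquad\|x_{n+1}^\perp\|\le\delta(\|\tilde x_n\|+1).\tag{20}$$

Let $f_0$ be the restriction of $f-f(0)$ to $\ker A$. The sequence $(\bar x_n)$ follows Nesterov's method for $f_0$, with an error of norm at most $\|\tilde x_n^\perp\|$ at step $n$. For $n\ge1$, choose the momentum as follows:

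- if $\kappa<\infty$, set $t_n\equiv\sqrt\kappa$, $\beta_n=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\varrho=1-\kappa^{-1/2}$;
- if $\kappa=\infty$, set $t_n=\frac{n+1}2$, $\beta_n=\frac{t_n-1}{t_{n+1}}$ and $\varrho=1$.

Define $t_0$ by the same formulas, and let

$$E_n=t_n^2f_0(\bar x_n)+\tfrac12\|\bar x_{n-1}+t_n(\bar x_n-\bar x_{n-1})\|^2.$$

The classical estimate for Nesterov's method [9, Chapter 4] states that an exact step gives $E_{n+1}\le\varrho E_n$. The function $\sqrt{2f_0}$ is $1$-Lipschitz, because $\|\nabla f_0\|^2\le2f_0$. Therefore the perturbed step satisfies

$$\sqrt{E_{n+1}}\le\sqrt{\varrho E_n}+t_{n+1}\|\tilde x_n^\perp\|.\tag{21}$$

For $n\ge1$, the point $\bar x_n$ is a convex combination of $\bar x_{n-1}$ and the vector inside the norm in $E_n$. Hence $\|\bar x_n\|\le\max_{j\le n}\sqrt{2E_j}$.

Fix a horizon $k\ge1$ and take $\delta=\varepsilon/(200kt_k^2)$. Starting from $E_0\le t_k^2$, induction on (20) and (21) gives, for $n\le k$,

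$$\sqrt{E_n}\le\varrho^{n/2}\sqrt{E_0}+39nt_k^2\delta\le2t_k,\qquad\|x_n^\perp\|\le13t_k\delta,\qquad\|x_n\|\le4t_k.$$

In particular, $\sqrt{E_k}\le\varrho^{k/2}\sqrt{E_0}+\varepsilon/5$ and $\|x_k^\perp\|\le\varepsilon/15$.

If $\kappa<\infty$, then $E_0\le\kappa$ and $\|\bar x_k\|^2\le2E_k$. So $k=O(\sqrt\kappa\log(\kappa/\varepsilon))$ suffices.

If $\kappa=\infty$, then $E_0\le1$. The function $\sqrt{2d_{z^*}}$ is $1$-Lipschitz and equals $\sqrt{2f_0}$ on $\ker A$. Thus $\sqrt{d_{z^*}(x_k)}\le2/t_k+\varepsilon/15$, and $k=O(\varepsilon^{-1/2})$ suffices.

In both cases, the total cost is $O(k\log(2/\delta))$, which gives the stated bounds. □

### 4.2 Momentum that changes sign

Set $\gamma=2/5$, and run (1) with the following parameters.

| $n \bmod 8$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\beta_n$ | $-1$ | $-1$ | $1$ | $-1$ | $1$ | $1$ | $-1$ | $1$ |
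| $\lambda_n$ | $1$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $\gamma_n$ | $0$ | $0$ | $\gamma$ | $0$ | $0$ | $0$ | $\gamma$ | $0$ |

The iterates oscillate, and the oscillation stores the multiplier. One period amounts to a primal-dual step close to that of Loris and Verhoeven [13], and we analyze it with the usual energy for such steps.

**Proof of Theorem 4** Let $\Theta=I-\gamma Q$ and $(u,v)=(x_{8j-1},x_{8j})$. Put

$$u'=u-\nabla f(u),\qquad u''=\Theta u'+2\gamma Qv.$$

The next eight iterates are

$$u',\quad v,\quad\Theta(2v-u'),\quad v,\quad u'',\quad2u''-v,\quad u^+=\Theta u'',\quad v^+=v-2\gamma Qu''.$$

Define

$$e=u'+\nabla f(0),\qquad\xi=\Theta\nabla f(0)-2\gamma Qv,\qquad S=4\gamma^2Q^2.$$

Then $\|e\|\le(1-1/\kappa)\|u\|$ and $\xi\in(\ker A)^\perp$. On this subspace, $S\succeq I/(2\chi^2)$. With $\xi^+$ defined from $v^+$, one period reads

$$u''=\Theta e-\xi,\qquad\xi^+=\xi+Su''.$$

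Expanding the squares, we obtain

$$\langle(I-S)u'',u''\rangle+\langle S^{-1}\xi^+,\xi^+\rangle=\|\Theta e\|^2+\langle S^{-1}\xi,\xi\rangle-\|\xi\|^2.$$

Since $5\gamma\|Q\|\le2$, we have $\Theta^2\preceq I-S$. The first term on the left is therefore at least $\|u^+\|^2$. Hence $V=\|u\|^2+\langle S^{-1}\xi,\xi\rangle$ satisfies

$$V^+\le\Big(1-\frac1\kappa\Big)^2\|u\|^2+\Big(1-\frac1{2\chi^2}\Big)\langle S^{-1}\xi,\xi\rangle\le\Big(1-\frac1{\max\{\kappa,2\chi^2\}}\Big)V.$$

Initially $\|u\|\le1$ and $\|\xi\|\le9/5$, so $V\le1+2\chi^2(9/5)^2\le7\chi^2$. This proves the theorem. □

**Remark 11** Three questions remain open. We do not know whether the factor $\Lambda$ in Theorem 1(i) and Corollary 2 can be removed. We have no matching upper bound for Theorem 1(ii). Finally, our hard objective is not quadratic, and the argument does not decide whether nonnegative momentum can give linear convergence on all quadratic problems in $\mathcal F(\kappa,\chi)$.
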